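# SUFFICIENT TRANSFORMATIONS AND THE LINEAR COMPLEMENTARITY PROBLEM OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle, Pang and Venkateswaran characterized, by sign reversal, the matrices for which every Karush-Kuhn-Tucker point of the natural quadratic program solves the linear complementarity problem, and those for which every solution set is convex. The known extensions to symmetric cones carry additional commutativity conditions on the multipliers or the solutions. We obtain both characterizations for every symmetric cone without such conditions. For example, the semidefinite problem for a linear map $M$ has a convex solution set for every constant term if and only if $XM(X)=0$ whenever $XM(X)$ is diagonalizable with nonpositive eigenvalues. We then prove that, on every symmetric cone, unique solvability for all constant terms passes from $M$ to its adjoint. For a second-order cone of dimension at least three, we describe explicitly the matrices whose solution sets are all convex.

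## 1. Introduction.

Let $V$ be a Euclidean Jordan algebra with its trace inner product, and let $K$ be its cone of squares. The cones arising in this way are the *symmetric cones*. They include the nonnegative orthant, the second-order cones, the cones of positive semi-definite matrices, and their products. Given a linear map $M:V\to V$ and $q\in V$, the linear complementarity problem (LCP) $(q,M)$ asks for $z$ such that

$$z\in K,\qquad q+Mz\in K,\qquad \langle z,q+Mz\rangle=0 .$$

We write $S(q,M)$ for its solution set and $M^*$ for the adjoint of $M$.

For the orthant, Cottle, Pang and Venkateswaran [3] call $M$ *column sufficient* if the inequalities $x_i(Mx)_i\le 0$ can hold simultaneously only as equations. They call $M$ *row sufficient* if $M^T$ is column sufficient. Their Theorem 4 says that $M$ is row sufficient exactly when, for all $q$, every Karush-Kuhn-Tucker (KKT) point of the associated quadratic program solves $(q,M)$. Their Theorem 6 says that $M$ is column sufficient exactly when every $S(q,M)$ is convex.

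Extensions were given by Gowda and Song [6] for convexity in the semidefinite problem, by Qin, Kong and Han [12] for Euclidean Jordan algebras, and by Miao and Huang [10] for the Lorentz cone of a Hilbert space. These works use the implication

$$x \text{ and } Mx \text{ operator commute},\quad x\circ Mx\in -K\quad\Longrightarrow\quad x\circ Mx=0. \tag{1}$$

By itself, (1) characterizes neither property. For convexity it is supplemented by *cross commutativity*: for every $q$ and all $z^1,z^2\in S(q,M)$, the elements $z^1$ and $q+Mz^2$ must operator commute. This is a hypothesis on the very solution sets under study, and it remains in the recent work of Chi and Chen [2]. The results on KKT points likewise assume operator commutativity. Our first question is therefore: *Is there a sign-reversal condition on $M$ alone that gives both theorems of [3] for every symmetric cone?* Theorems 4 and 5 supply one. They rest on the fact that any two complementary pairs can be brought into one Jordan frame by an automorphism of the cone (Lemma 2).

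The second question concerns uniqueness. On the orthant, $(q,M)$ has exactly one solution for every $q$ if and only if $M$ has positive principal minors [13]. This property thus passes to $M^T$ and implies row sufficiency. On a symmetric cone, the characterization of Gowda, Sznajder and Tao [8] again involves cross commutativity and shows no symmetry between $M$ and $M^*$. Explicit criteria are available in particular cases, such as Lyapunov transformations [6] and a single second-order cone [16]. So we ask: *Does unique solvability for all $q$ always pass to the adjoint?* Theorem 8 shows that it does, by a parity argument for Euler characteristics. We know of no earlier proof for general symmetric cones.

The last section makes column sufficiency explicit for the second-order cone (Theorem 10).

## 2. The Quadratic Program and Its Multipliers.

The quadratic program attached to $(q,M)$ is

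$$\text{minimize } \langle z,q+Mz\rangle\quad\text{subject to } z\in K,\quad q+Mz\in K. \tag{2}$$

**Definition.** A pair $(z,w)\in K\times K$ is *complementary* if $\langle z,w\rangle=0$. A pair $(z,u)$ is a *KKT pair* of (2), and $z$ is a *KKT point*, if $(z,v)$ and $(u,w)$ are complementary, where

$$w=q+Mz,\qquad v=q+(M+M^*)z-M^*u. \tag{3}$$

Every solution $z$ of $(q,M)$ is a KKT point, with $u=z$. The next lemma is a coordinate-free form of the computation in [3, Lemma 1 and Theorem 4].

**Lemma 1.** Let $(z,v)$ and $(u,w)$ be complementary pairs. There exists $q$ satisfying (3) if and only if $v-w=M^*(z-u)$. In any case,

$$\langle z-u,v-w\rangle=-\langle z,w\rangle-\langle u,v\rangle. \tag{4}$$

**Proof.** The first equation of (3) determines $q=w-Mz$. The second then reads $v=w+M^*(z-u)$. Expanding the inner product gives (4). ∎

We must therefore decide which elements of $V\times V$ are differences of two complementary pairs.

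## 3. Sign Reversing in a Jordan Algebra.

Let $e$ be the unit of $V$ and $r$ its rank. Define the operators

$$T_xy=x\circ y,\qquad P(x)=2T_x^2-T_{x^2},\qquad x\,\square\,y=T_{x\circ y}+T_xT_y-T_yT_x .$$

When $V=R^n$, the operator $x\,\square\,y$ is the diagonal matrix with entries $x_iy_i$. It will take the place of the Hadamard product. We use the following standard facts, for which see Faraut and Korányi [5].

**(J1)** Every $a\in V$ can be written $a=\sum a_ic_i$ in a Jordan frame $c_1,\dots,c_r$, and such frames are orthonormal. Two elements $x,y$ share a frame if and only if they *operator commute*, that is, $T_xT_y=T_yT_x$. Put $a^\pm=\sum a_i^\pm c_i$, so that $a=a^+-a^-$. The map $a\mapsto(a^+,a^-)$ is a homeomorphism of $V$ onto the set of complementary pairs. For $a\in K$, we write $\operatorname{supp}a=\sum_{a_i>0}c_i$.

**(J2)** For an idempotent $c$, the space $V$ is the orthogonal sum of the eigenspaces $V_1(c),V_{1/2}(c),V_0(c)$ of $T_c$. The subalgebras $V_1(c)$ and $V_0(c)=V_1(e-c)$ annihilate each other, and

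$$(V_1+V_0)\circ V_{1/2}\subset V_{1/2},\qquad V_{1/2}\circ V_{1/2}\subset V_1+V_0 .$$

If $a\in K$, its components in $V_1(c)$ and $V_0(c)$ lie in $K$. If also $\langle a,c\rangle=0$, then $a\in V_0(c)$.

**(J3)** A frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $V_{ii}=Rc_i$. For $h=\sum h_ic_i$, the operators $T_h$ and $P(h)$ act on $V_{ij}$ as the scalars $(h_i+h_j)/2$ and $h_ih_j$. Each $P(e-2c_i)$ is an orthogonal automorphism of the algebra.

**(J4)** Let $G$ be the identity component of the group of linear automorphisms of $K$. It is closed under adjoints and contains $P(h)$ for $h\in\operatorname{int}K$. Its Lie algebra $\mathfrak g$ contains every $x\,\square\,y$. Writing $g^{-*}=(g^*)^{-1}$, we have

$$g(x\,\square\,y)g^{-1}=(gx)\,\square\,(g^{-*}y)\qquad(g\in G). \tag{5}$$

The action $(z,w)\mapsto(gz,g^{-*}w)$ of $G$ preserves complementary pairs. We use it to remove all failure of commutativity between two such pairs. The first step below is a familiar scaling (compare [6], [7]), and the second is block Gaussian elimination by the Frobenius transformations of [5, Chapter VI].

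**Lemma 2.** If $(z^1,w^1)$ and $(z^2,w^2)$ are complementary pairs, there exists $g\in G$ such that $gz^1$, $gz^2$, $g^{-*}w^1$ and $g^{-*}w^2$ share a Jordan frame.

**Proof.** We apply several elements of $G$ in succession, keeping the same names for the four vectors.

*Step 1.* Let $c=\operatorname{supp}(z^1+z^2)$ and $f=e-c$. Take $g=P(h)$ with $h=(z^1+z^2)^{-1/2}+f$, the inverse being formed in $V_1(c)$. This gives $z^1+z^2=c$, and $z^1,z^2\in V_1(c)$ by (J2).

Put $s_k=c-\operatorname{supp}z^k$ for $k=1,2$. These are the spectral idempotents of $z^1$ in $V_1(c)$ for the eigenvalues $0$ and $1$, so they are orthogonal. Let $a_k\in K$ be the component of $w^k$ in $V_1(s_k)$, and let $p_k=\operatorname{supp}a_k$. The vector $w^k$ is orthogonal to both $\operatorname{supp}z^k$ and $s_k-p_k$. By (J2) it lies in $V_1(p_k+f)$. Thus

$$w^k=a_k+b_k+d_k,\qquad b_k\in U_k:=V_{1/2}(p_k)\cap V_{1/2}(f),\quad d_k\in V_1(f).$$

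*Step 2.* We eliminate $b_1$. By (J3), $T_{a_1}$ is positive definite on its invariant subspace $U_1$. Choose $u\in U_1$ with $2u\circ a_1=-b_1$, and put

$$N=2u\,\square\,p_1=T_u+2(T_uT_{p_1}-T_{p_1}T_u).$$

The rules in (J2) give

$$Na=2u\circ a\ \ \text{for } a\in V_1(p_1),\qquad NV_{1/2}(p_1)\subset V_0(p_1),\qquad NV_0(p_1)=0 .$$

Moreover, $N$ preserves the subalgebra $V_1(p_1+f)$. Hence $\exp(N)w^1\in a_1+V_1(f)$. Since $w^2\in V_0(p_1)$, we also have $\exp(N)w^2=w^2$.

Because $u\in V_1(p_1+f)$, the operator $T_u$ commutes with $T_{p_1}+T_f$. Therefore $N^*=2u\,\square\,f$, and this operator annihilates $V_0(f)=V_1(c)$. So $g=\exp(-N^*)$ fixes $z^1$ and $z^2$, while $g^{-*}=\exp(N)$ fixes $w^2$ and removes $b_1$. The same operation with the indices exchanged removes $b_2$. We now have $w^k=a_k+d_k$, with new elements $d_k\in K\cap V_1(f)$.

*Step 3.* Let $s=\operatorname{supp}(d_1+d_2)$, and take $g^{-*}=P\big((d_1+d_2)^{-1/2}+e-s\big)$. This map and its inverse are the identity on $V_0(s)\supset V_1(c)$. Hence $z^1,z^2,a_1,a_2$ are unchanged, and now $d_1+d_2=s$.

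Finally, choose spectral frames for $a_1$ in $V_1(s_1)$, for $a_2$ in $V_1(s_2)$, for the component of $z^1$ in $V_1(c-s_1-s_2)$, and for $d_1$ in $V_1(s)$. Together with any frame of $V_1(f-s)$, they form a frame of $V$ shared by all four vectors. ∎

We shall also need a standard conjugacy theorem (see Kostant [9, Section 2]). If $\mathfrak s=\mathfrak k\oplus\mathfrak p$ is a Cartan decomposition of a real semisimple Lie algebra, and $\operatorname{ad}D$ is diagonalizable over $R$ for some $D\in\mathfrak s$, then an inner automorphism carries $D$ into $\mathfrak p$.

**Theorem 3.** For $x,y\in V$, the following statements are equivalent:

(a) $x\,\square\,y$ is diagonalizable over $R$ and its eigenvalues are nonpositive.

(b) There exist $g\in G$ and a Jordan frame such that

$$gx=\sum\xi_ic_i,\qquad g^{-*}y=\sum\eta_ic_i,\qquad \xi_i\eta_i\le0\quad(i=1,\dots,r). \tag{6}$$

(c) $(x,y)$ is the difference of two complementary pairs.

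When they hold, $\langle x,y\rangle\le0$, with equality if and only if $x\,\square\,y=0$.

**Proof.** (a) ⇒ (b). Put $D=x\,\square\,y$. Since $\mathfrak g$ is closed under adjoints, it is the direct sum of its center and the semisimple algebra $\mathfrak s=[\mathfrak g,\mathfrak g]$. The skew-adjoint and self-adjoint elements of $\mathfrak s$ give a Cartan decomposition. The operator $\operatorname{ad}D$ is diagonalizable over $R$ on $\operatorname{End}V$, and hence on $\mathfrak s$.

Apply the conjugacy theorem to the component of $D$ in $\mathfrak s$. It yields $g\in G$ such that $gDg^{-1}$ is the sum of a central element and a self-adjoint element of $\mathfrak g$. This sum is normal and has real spectrum, so it is self-adjoint. By (5), its skew-adjoint part is the commutator of $T_{gx}$ and $T_{g^{-*}y}$. Thus $gx$ and $g^{-*}y$ share a frame. In that frame $gDg^{-1}c_i=\xi_i\eta_ic_i$, whence $\xi_i\eta_i\le0$.

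(b) ⇒ (a). By (5), $x\,\square\,y$ is similar to $T_h$ with $h=\sum\xi_i\eta_ic_i$, and (J3) gives (a). The last assertion of the theorem follows too, since $\langle x,y\rangle=\sum\xi_i\eta_i$.

(b) ⇒ (c). The two pairs $\big(g^{-1}\sum\xi_i^\pm c_i,\ g^*\sum\eta_i^\pm c_i\big)$ are complementary, and their difference is $(x,y)$.

(c) ⇒ (b). Apply Lemma 2. In the common frame, the coordinates of the four vectors are nonnegative and satisfy $z_i^kw_i^k=0$. Hence

$$(z_i^1-z_i^2)(w_i^1-w_i^2)=-z_i^1w_i^2-z_i^2w_i^1\le0 .\qquad ∎$$

**Definition.** The map $M$ *reverses the sign* of $x$ if $x\,\square\,Mx$ is diagonalizable over $R$ with nonpositive eigenvalues. The set of all such $x$ is denoted $\operatorname{rev}M$. We call $M$

(i) *column sufficient* if $x\,\square\,Mx=0$ for all $x\in\operatorname{rev}M$,

(ii) *row sufficient* if $M^*$ is column sufficient,

(iii) *sufficient* if it has both properties.

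For $V=R^n$ these are the definitions of [3]. In general, Theorem 3 shows that (i) is equivalent to $\langle x,Mx\rangle=0$ on $\operatorname{rev}M$. It is also equivalent to requiring (1) of every map $g^*Mg$, $g\in G$. The device of imposing a property after every cone automorphism comes from the "super" properties of Gowda and Sznajder [7].

**Remark.** On the space $S^n$ of real symmetric matrices, $(X\,\square\,Y)Z=\frac12(XYZ+ZYX)$. Here the conditions of Theorem 3 say that *the ordinary product $XY$ is diagonalizable with nonpositive real eigenvalues.* Indeed, if $XY=B\operatorname{diag}(\lambda_i)B^{-1}$, then the matrices $B(E_{ij}+E_{ji})B^T$ form an eigenbasis of $X\,\square\,Y$, with eigenvalues $(\lambda_i+\lambda_j)/2$. Conversely, the elements of $G$ are congruences, so (6) makes $XY$ similar to a negative semi-definite matrix. This gives the form of column sufficiency stated in the abstract.

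## 4. The Role of Row Sufficiency.

We can now extend [3, Theorem 4] with no restriction on the KKT pairs.

**Theorem 4.** Let $K$ be a symmetric cone and $M:V\to V$ a linear map. The following statements are equivalent:

(a) $M$ is row sufficient.

(b) For every $q\in V$, every KKT point of (2) solves $(q,M)$.

**Proof.** (a) ⇒ (b). Let $(z,u)$ be a KKT pair, with $w,v$ as in (3), and put $x=z-u$. By Lemma 1, $(x,M^*x)=(z,v)-(u,w)$. Theorem 3 gives $x\in\operatorname{rev}M^*$, so $\langle x,M^*x\rangle=0$. Both inner products on the right of (4) are nonnegative, and therefore $\langle z,w\rangle=0$.

(b) ⇒ (a). Suppose $x\in\operatorname{rev}M^*$ and $\langle x,M^*x\rangle<0$. By Theorem 3, $(x,M^*x)=(z,v)-(u,w)$ for two complementary pairs. By (4), at least one of $\langle z,w\rangle$ and $\langle u,v\rangle$ is positive. Replacing $x$ by $-x$ exchanges the pairs, so we may assume $\langle z,w\rangle>0$. For $q=w-Mz$, Lemma 1 shows that $z$ is a KKT point. It does not solve $(q,M)$. ∎

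**Remark.** On the orthant, this theorem implies that feasible row sufficient problems are solvable. We make no such claim for other cones, where (2) may lack a minimizer or multipliers. The argument does apply if $S(0,M)=\{0\}$ and $q+Mz\in\operatorname{int}K$ for some $z\in K$. The first condition makes the sublevel sets of (2) bounded, since normalizing an unbounded sequence in one of them would give a nonzero element of $S(0,M)$. The second is Slater's condition, which supplies a multiplier at a minimizer.

## 5. The Role of Column Sufficiency.

Two complementary pairs $(z^1,w^1)$ and $(z^2,w^2)$ solve the same problem $(q,M)$ for some $q$ exactly when $w^1-w^2=M(z^1-z^2)$. Theorem 3 therefore gives

$$\operatorname{rev}M=\{z^1-z^2:\ z^1,z^2\in S(q,M)\text{ for some }q\in V\}. \tag{7}$$

**Theorem 5.** Let $K$ be a symmetric cone and $M:V\to V$ a linear map. The following statements are equivalent:

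(a) $S(q,M)$ is convex, possibly empty, for every $q\in V$.

(b) $M$ is column sufficient.

**Proof.** Let $z^1,z^2\in S(q,M)$ and $0<\theta<1$. Put $w^k=q+Mz^k$ and $x=z^1-z^2$. The point $z=\theta z^1+(1-\theta)z^2$ is feasible for (2), and

$$\langle z,q+Mz\rangle=\theta(1-\theta)\big(\langle z^1,w^2\rangle+\langle z^2,w^1\rangle\big)=-\theta(1-\theta)\langle x,Mx\rangle .$$

Thus (a) holds if and only if $\langle x,Mx\rangle=0$ for all such differences $x$. By (7), this is (b). ∎

Since every solution is a KKT point, Theorems 4 and 5 have the following consequence.

**Corollary 6.** The map $M$ is sufficient if and only if, for every $q$, the KKT points of (2) form a convex set that coincides with $S(q,M)$. ∎

**Example.** Condition (1) cannot replace our definition. On $S^2$, let

$$M(X)=AX+XA^T,\qquad A=\begin{bmatrix}1&4\\0&1\end{bmatrix}.$$

The eigenvalues of $A$ have positive real parts. By a theorem of Gowda and Song [6], the hypothesis of (1) then forces $X=0$, both for $M$ and for $M^*$. Now take $X=uu^T$ with $u=(1,-1)^T$. Each of $XM(X)$ and $XM^*(X)$ has rank one and trace $-8$, so each is diagonalizable with eigenvalues $-8$ and $0$. Hence $M$ is neither column nor row sufficient. Some solution set is nonconvex, and some KKT point is not a solution.

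## 6. Unique Solvability and the Adjoint.

For the second question we use two facts about semialgebraic sets.

First, let $H$ be closed and semialgebraic, and let $p\in H$. For all small $\varepsilon>0$, the part of $H$ within distance $\varepsilon$ of $p$ is homeomorphic to the cone with apex $p$ over the *link*

$$\Lambda=\{a\in H:\ \|a-p\|=\varepsilon\}.$$

See [1, Section 9.3]. The local homology of $H$ at $p$ is therefore the reduced homology of $\Lambda$, shifted by one degree.

Second, the Euler characteristic $\chi$ of compact semialgebraic sets extends to an integer-valued function on all semialgebraic sets. This extension is additive on disjoint unions and invariant under semialgebraic bijections [4, Chapter 4]. It gives a short proof of a classical congruence from the theory of periodic maps.

**Lemma 7.** If a linear involution $\sigma$ preserves a compact semialgebraic set $Z$, and $Z^\sigma$ is its fixed set in $Z$, then $\chi(Z)\equiv\chi(Z^\sigma)\pmod 2$.

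**Proof.** Divide $Z\setminus Z^\sigma$ according to the sign of the first nonzero coordinate of $a-\sigma a$ in a fixed basis. The two parts are semialgebraic, and $\sigma$ exchanges them. ∎

We also use an existence theorem of Gowda, Sznajder and Tao [8]: if the hypothesis of (1) holds only for $x=0$ (the *P-property*), then $(q,M)$ is solvable for every $q$.

**Theorem 8.** Let $K$ be a symmetric cone and $M:V\to V$ a linear map. The following statements are equivalent:

(a) $(q,M)$ has exactly one solution for every $q$.

(b) $\operatorname{rev}M=\{0\}$.

(c) $\operatorname{rev}M^*=\{0\}$.

(d) $(q,M^*)$ has exactly one solution for every $q$.

(e) Program (2) has exactly one KKT point for every $q$.

In particular, a map with these properties is sufficient.

**Proof.** (a) ⇔ (b). By (7), statement (b) says that no $(q,M)$ has two solutions. It also implies the P-property, and hence existence. The same argument gives (c) ⇔ (d).

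(a) ⇒ (c). Suppose $0\ne x\in\operatorname{rev}M^*$, and put $y=M^*x$. For $g\in G$ we have

$$S(g^{-*}q,\ g^{-*}Mg^{-1})=gS(q,M).$$

So we may replace $M,x,y$ by $g^{-*}Mg^{-1},gx,g^{-*}y$ without affecting (a) or the equation $y=M^*x$. By Theorem 3, we may thus assume

$$x=\sum\xi_ic_i,\qquad y=\sum\eta_ic_i,\qquad \xi_i\eta_i\le0 .$$

Partition the indices into

$$\alpha=\{i:\xi_i\eta_i<0\},\qquad \beta=\{i:\eta_i=0\},\qquad \gamma=\{i:\xi_i=0,\ \eta_i\ne0\}.$$

After a further replacement with $g=P(\sum h_ic_i)$, for suitable $h_i>0$, we have $\eta_i=-\xi_i$ for $i\in\alpha$.

Define $F(a)=a^--Ma^+$. By (J1) and (a), $F$ is a continuous bijection of $V$. By invariance of domain it is a homeomorphism. Put

$$\ell(a)=\langle x,F(a)\rangle=\langle x,a^-\rangle-\langle y,a^+\rangle,\qquad H=\{a:\ell(a)\ge0\},\qquad p=\sum_{i\in\beta}c_i-\sum_{i\in\gamma}c_i .$$

The set $H$ is closed and semialgebraic, because $a\mapsto(a^+,a^-)$ is continuous and semialgebraic. Let $E$ be the span of the frame. If $a=\sum a_ic_i\in E$ and $\|a-p\|<1$, then $a_i>0$ on $\beta$ and $a_i<0$ on $\gamma$. Consequently

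$$\ell(a)=\sum_{i\in\alpha}\xi_i|a_i| . \tag{8}$$

In particular, $\ell(p)=0$. Let $\Lambda$ be the link of $H$ at $p$, with small radius $\varepsilon<1$. We compute the parity of $\chi(\Lambda)$ in two ways.

Since $x\neq0$, the homeomorphism $F$ carries $H$ onto a closed half-space and $p$ to a boundary point. All local homology groups of a half-space vanish at a boundary point. Hence the reduced homology of $\Lambda$ vanishes, and

$$\chi(\Lambda)=1. \tag{9}$$

Next consider $\sigma_i=P(e-2c_i)$, $i=1,\dots,r$. By (J3), these are commuting orthogonal involutions whose common fixed space is $E$. They fix $x$, $y$ and $p$. Being algebra automorphisms, they commute with $a\mapsto a^\pm$. They therefore preserve $\ell$ and $\Lambda$. Applying Lemma 7 to them in succession gives

$$\chi(\Lambda)\equiv\chi(\Lambda\cap E)\pmod2 .$$

Let $\rho$ be the involution of $E$ that changes the signs of the coordinates in $\alpha$. It fixes $p$, and by (8) it preserves $\Lambda\cap E$. Again by (8), its fixed set in $\Lambda\cap E$ is all of

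$$\{a\in E:\ a_i=0\text{ for }i\in\alpha,\ \ \|a-p\|=\varepsilon\}.$$

This set is a sphere or is empty, so its Euler characteristic is even. Lemma 7 now shows that $\chi(\Lambda)$ is even, contrary to (9).

(d) ⇒ (b). Apply the preceding implication to $M^*$. Statements (a)–(d) are thus equivalent.

(a) ⇒ (e). By (c), $M$ is row sufficient. Theorem 4 identifies the KKT points with the solutions.

(e) ⇒ (b). Every solution is a KKT point, so (7) applies. ∎

By Theorem 3, statement (b) says that $g^*Mg$ has the P-property for every $g\in G$. Thus the super P-property of [7] implies unique solvability.

**Example.** Diagonalizability cannot be omitted from the definition of sign reversal. On $V=S^2\times R$, let

$$M(X,s)=(AX+XA^T,\ s-2x_{11}),\qquad A=\begin{bmatrix}0&1\\-1&1\end{bmatrix}.$$

Suppose $(X,s)\in\operatorname{rev}M$, and put $Y=AX+XA^T$. Then $(X,Y)$ satisfies the conditions of Theorem 3 in $S^2$. Since $\langle X,Y\rangle=2(x_{12}^2+x_{22}^2)$, we obtain $X=x_{11}E_{11}$ and $XY=0$. But $XY=-x_{11}^2E_{12}$, so $X=0$. The second factor then gives $s^2\le0$. Hence $\operatorname{rev}M=\{0\}$, and $M$ is sufficient by Theorem 8.

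At $x=(E_{11},1)$, however, $x\,\square\,Mx$ is nilpotent on $S^2$ and equals $-1$ on $R$. All its eigenvalues are nonpositive, and $\langle x,Mx\rangle=-1$.

This example also marks a limit of the analogy with the orthant. Väliaho [15] proved that a sufficient matrix satisfies

$$x^TMx+4\kappa\sum_i\big(x_i(Mx)_i\big)^+\ge0\qquad\text{for all }x$$

with some $\kappa\ge0$. No such inequality holds here, whether the products $x_i(Mx)_i$ are replaced by the eigenvalues of $x\,\square\,Mx$ or by the inner products in the simple factors.

## 7. A Special Case.

In this section $K=\{(x_0,\bar x)\in R^n:x_0\ge\|\bar x\|\}$ with $n\ge3$. The trace inner product is $2x^Ty$, so $M^*=M^T$. Put $J=\operatorname{diag}(1,-1,\dots,-1)$ and

$$[x,y]=x^TJy,\qquad A=JM,\qquad t(x)=[x,Ax]=x^TMx,\qquad d(x)=[x,x]\,[Ax,Ax].$$

A vector $x$ is *null* if $[x,x]=0$. A plane is *hyperbolic* if it is spanned by two independent null vectors, or equivalently if $[\cdot,\cdot]$ is indefinite on it. For $a,b\in K$ we have $[a,b]\ge0$, with strict inequality when $a$ and $b$ are independent.

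**Lemma 9.** If $t(x)<0$, the following statements are equivalent:

(a) $x\in\operatorname{rev}M$.

(b) $d(x)\ge0$, and $x$ and $Ax$ lie in a common hyperbolic plane.

(c) Either $Ax$ is a multiple of $x$, or $0\le d(x)<t(x)^2$.

**Proof.** A hyperbolic plane has a null basis $a,b\in K$ with $[a,b]=1$. If

$$x=\xi_1a+\xi_2b,\qquad Ax=\eta_1b+\eta_2a, \tag{10}$$

then $t(x)=\xi_1\eta_1+\xi_2\eta_2$ and $d(x)=4\xi_1\eta_1\xi_2\eta_2$. So (b) says that there is a representation (10) with both $\xi_i\eta_i\le0$.

(a) ⇒ (b). A Jordan frame consists of null vectors $c_1$ and $c_2=Jc_1$. Each $g\in G$ is a positive multiple of a Lorentz transformation, so $Jg^{-T}$ is a positive multiple of $gJ$. Hence (6) gives (10), with $a,b$ positive multiples of $g^{-1}c_1,g^{-1}c_2$ and with the required signs.

(b) ⇒ (a). The two pairs $\big(\xi_1^\pm a+\xi_2^\pm b,\ J(\eta_1^\pm b+\eta_2^\pm a)\big)$ are complementary, and their difference is $(x,Mx)$. Apply Theorem 3.

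(b) ⇔ (c). If $x$ and $Ax$ are independent, their span is hyperbolic exactly when the Gram determinant $d(x)-t(x)^2$ is negative. If they are dependent, then $d(x)=t(x)^2>0$, and the non-null vector $x$ lies in a hyperbolic plane. ∎

Yang and Yuan [16] characterized unique solvability on this cone through eigenvalue conditions and the signs of the forms of $M$ and $M^{-1}$ on its boundary. The next theorem is a counterpart for convexity, and it includes singular matrices. Its proof uses two published results.

* *Schneider and Vidyasagar* [14]. If $w^TAz\ge0$ for all complementary pairs $(z,w)$, then $\exp(sA)K\subset K$ for $s\ge0$. Moreover, the largest real part of an eigenvalue of $A$ is itself an eigenvalue, with an eigenvector in $K$.
* *The S-lemma* [11]. Let $f,h$ be quadratic forms with $h$ positive somewhere. If $h(x)\ge0$ implies $f(x)\ge0$, then $f\ge\lambda h$ for some $\lambda\ge0$.

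**Theorem 10.** On the second-order cone in $R^n$, $n\ge3$, the matrix $M$ is column sufficient if and only if the following four conditions hold:

(i) $x^TMx\ge0$ whenever $x$ is null.

(ii) $x^TMx\ge0$ whenever $Mx$ is null.

(iii) The real eigenvectors of $JM$ belonging to positive eigenvalues, if there are any, are all multiples of one vector $v\in K$, and $M^Tv\ne0$.

(iv) $M$ is not a negative multiple of $J$.

**Proof.** *Necessity.* Lemma 9(c) gives (i), (ii) and (iv) at once. It also shows that an eigenvector of $A$ with a positive eigenvalue satisfies $[x,x]\ge0$, and so lies in $K\cup-K$.

Suppose $u,v\in K$ are independent, with $Au=\sigma u$, $Av=\tau v$ and $0<\sigma\le\tau$. Their span is hyperbolic and is not contained in $K\cup-K$, so $\sigma<\tau$. Put $x=u-sv$. If $u\in\operatorname{int}K$, choose $s>0$ so that $x$ is on the boundary of $K$. Then

$$t(x)=-(\tau-\sigma)s[x,v]<0,$$

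contrary to (i). If $u$ is null, then up to terms of order $s^2$, the numbers $[x,x]$, $[Ax,Ax]$ and $t(x)$ are

$$-2s[u,v],\qquad -2s\sigma\tau[u,v],\qquad -s(\sigma+\tau)[u,v].$$

All three are negative for small $s>0$. By Lemma 9(b), this contradicts column sufficiency.

Finally, suppose $0\ne v\in K$, $Av=\tau v$, $\tau>0$ and $M^Tv=0$. Then $[v,Ax]=0$ for every $x$. It follows that $v$ is null and that $[Ax,Ax]\le0$ for every $x$. Choose a null $u\in K$ independent of $v$, and put $x=su-v$. Then

$$[x,x]=-2s[u,v],\qquad [Ax,Ax]=s^2[Au,Au],\qquad t(x)=-s\tau[u,v]+O(s^2).$$

For small $s>0$ we have $t(x)<0$ and $0\le d(x)<t(x)^2$, since $d(x)=O(s^3)$. This contradiction completes the proof of (iii).

*Sufficiency.* Assume (i)–(iv), and suppose $\hat x\in\operatorname{rev}M$ with $t(\hat x)<0$. By (i), (ii) and Lemma 9, the numbers $[\hat x,\hat x]$ and $[A\hat x,A\hat x]$ are nonzero and have the same sign. In a complementary pair with both members nonzero, $z$ is null and $w$ is a positive multiple of $Jz$. So (i) allows us to apply the theorem of Schneider and Vidyasagar to $A$.

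*Case 1: both numbers are positive.* We may assume $\hat x\in\operatorname{int}K$, and then $-A\hat x\in\operatorname{int}K$. Choose $\delta>0$ with $-(A+\delta I)\hat x\in K$. The curve $\exp(s(A+\delta I))\hat x$, $s\ge0$, lies in $K$ and has its derivative in $-K$, so it is bounded. Since $\hat x$ is interior and $\exp(sA)$ preserves $K$, it follows that $\exp(sA)$ decays exponentially. Hence $-A^{-1}=\int_0^\infty\exp(sA)\,ds$ maps $K$ into $K$.

For a nonzero null $a\in K$, put $b=-A^{-1}a\in K$. Condition (ii) gives $0\le t(b)=-[a,b]$, so $b$ is a positive multiple of $a$. Thus every nonzero boundary vector of $K$ is an eigenvector of $A$ with a negative eigenvalue. As $n\ge3$, these vectors form a connected spanning set. Therefore $A$ is a negative multiple of $I$, contrary to (iv).

*Case 2: both numbers are negative.* By (iii), $A\hat x$ is not a multiple of $\hat x$. Lemma 9 then gives $d(\hat x)<t(\hat x)^2$.

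If $t(x)<0$, then $t$ is negative along one of the two segments joining $\hat x$ to $\pm x$. By (i) and (ii), the forms $[x,x]$ and $[Ax,Ax]$ are therefore negative wherever $t$ is negative. Since $t$ takes a negative value, $\{t\le0\}$ is the closure of $\{t<0\}$. The S-lemma, with $h=-t$, yields $\lambda,\mu\ge0$ such that

$$\lambda t(x)-[x,x]\ge0,\qquad \mu t(x)-[Ax,Ax]\ge0\qquad\text{for all }x. \tag{11}$$

Here $\lambda>0$, because $[e,e]=1$. Evaluating (11) at $\hat x$ gives $d(\hat x)\ge\lambda\mu\,t(\hat x)^2$, so $\lambda\mu<1$.

Let $\tau$ be the largest real part of an eigenvalue of $A$, and choose $0\ne v\in K$ with $Av=\tau v$. Along $x(s)=\exp(sA)e$, the derivative of $[x,x]$ is $2t(x)$. The first inequality of (11) thus gives $[x(s),x(s)]\ge\exp(2s/\lambda)$ for $s\geq0$. Hence

$$\tau\ge1/\lambda>\mu .$$

At $v$, the second inequality of (11) reads $\tau(\mu-\tau)[v,v]\ge0$. So $v$ is null, and both nonnegative forms in (11) vanish at $v$. Their derivatives vanish there too. That is, for all $x$,

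$$\lambda\big(\tau[v,x]+[v,Ax]\big)=2[v,x],\qquad \mu\big(\tau[v,x]+[v,Ax]\big)=2\tau[v,Ax].$$

It follows that $[v,Ax]=\sigma[v,x]$ for all $x$, where $\sigma=\mu/(\lambda\tau)$. Thus

$$M^Tv=\sigma Jv,\qquad 0\le\sigma\le\mu<\tau .$$

If $\sigma=0$, then $M^Tv=0$. If $\sigma>0$, then $\det(M-\sigma J)=0$, and $JM$ has two distinct positive eigenvalues. Both alternatives contradict (iii). ∎

**Remark.** By Theorem 4, conditions (i)–(iv) applied to $M^T$ decide whether, for every $q$, all KKT points of (2) are solutions. The resulting classes go beyond the positive semi-definite matrices. For

$$M=\begin{bmatrix}1&0&0\\0&-1&1\\0&-1&-1\end{bmatrix}$$

we have $t(x)=x_0^2-\|\bar x\|^2$ and $[Mx,Mx]=x_0^2-2\|\bar x\|^2$. The eigenvalues of $JM$ are $1$ and $1\pm i$, and $e$ is an eigenvector for $1$. So (i)–(iv) hold, and they hold in the same way for $M^T$. This indefinite matrix is therefore sufficient.

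The row and column classes are also distinct. If $b$ is a nonzero boundary vector of $K$, then $eb^T$ satisfies (i)–(iv), while its transpose violates (ii). Thus convexity of all solution sets, unlike unique solvability, need not pass to the adjoint even on a single second-order cone.

## References

1. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
2. X. Chi and J.-S. Chen, Sufficient weighted second-order cone complementarity problems, *Journal of Nonlinear and Variational Analysis* (2025).
3. R.W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Technical Report SOL 87-15, Stanford University, 1987; also *Linear Algebra and Its Applications* 114/115:231-249 (1989).
4. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.
5. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.
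6. M.S. Gowda and Y. Song, On semidefinite linear complementarity problems, *Mathematical Programming* 88:575-587 (2000).
7. M.S. Gowda and R. Sznajder, Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras, *Mathematics of Operations Research* 31:109-123 (2006).
8. M.S. Gowda, R. Sznajder and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra and Its Applications* 393:203-232 (2004).
9. B. Kostant, On convexity, the Weyl group and the Iwasawa decomposition, *Annales Scientifiques de l'École Normale Supérieure* (4) 6:413-455 (1973).
10. X.-H. Miao and Z.-H. Huang, The column-sufficiency and row-sufficiency of the linear transformation on Hilbert spaces, *Journal of Global Optimization* 49:109-123 (2011).
11. I. Pólik and T. Terlaky, A survey of the S-lemma, *SIAM Review* 49:371-418 (2007).
12. L. Qin, L. Kong and J. Han, Sufficiency of linear transformations on Euclidean Jordan algebras, *Optimization Letters* 3:265-276 (2009).
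13. H. Samelson, R.M. Thrall and O. Wesler, A partition theorem for Euclidean $n$-space, *Proceedings of the American Mathematical Society* 9:805-807 (1958).
14. H. Schneider and M. Vidyasagar, Cross-positive matrices, *SIAM Journal on Numerical Analysis* 7:508-519 (1970).
15. H. Väliaho, $P_*$-matrices are just sufficient, *Linear Algebra and Its Applications* 239:103-108 (1996).
16. W.H. Yang and X. Yuan, The GUS-property of second-order cone linear complementarity problems, *Mathematical Programming* 141:295-317 (2013).
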